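\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,mathtools,mathrsfs,enumitem}
\usepackage{amsthm}
\usepackage{hyperref}
\usepackage[margin=3.4cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\newcommand{\initial}{{\mathbf{x}_0}}
\newcommand{\Mc}{M_{\mathrm{c}}}
\newcommand{\My}{M_{\mathrm{y}}}
\newcommand{\Mo}{M_{\mathrm{o}}}
\newcommand{\cl}{\overline\Omega}

\title{A logarithmic threshold for the absence of relaxation gaps under the inward pointing condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

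\begin{abstract}
The Young measure and occupation measure relaxations of a state-constrained optimal control problem are known to have no gap if an inward pointing condition holds and the $L^1$ modulus of continuity of the data in time satisfies $W(d)=O(d)$. We study how far the second hypothesis can be weakened, for compact control sets, open targets, and data that are locally Lipschitz and of linear growth in the state, uniformly in time. If the velocities point inward with margin $\rho$, then $W(d)\leq\kappa\, d\log(1/d)$ for small $d$ excludes a gap when $\kappa<\rho$, while for every $\kappa>\rho$ there is a three-dimensional example with a gap. The case $\kappa=\rho$ is left open. For $0<\kappa<\rho$, a free endpoint and a locally Lipschitz terminal cost, the bound for the gap obtained by shrinking the domain by $\epsilon$ is $O(\epsilon^\gamma)$ for all $\gamma<1-\kappa/\rho$, and in general for no $\gamma>1-\kappa/\rho$. If the constraint involves at most two state variables, the inward pointing condition excludes a gap for data that are only measurable in time.
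\end{abstract}

\section{Introduction}

Occupation measures turn a nonlinear optimal control problem into a linear program \cite{V93}, which can be approximated by semidefinite programs when the data are polynomial \cite{OCP08}. What is computed in this way is the relaxed value. In the presence of constraints, this can be strictly smaller than the value of the original problem \cite{PV14,AKRgap}.

Augier, Korda and Rios-Zertuche \cite{AKR} gave conditions that exclude such a gap without any convexity. One of them, based on a theorem of Frankowska and Rampazzo \cite{FR00}, can be checked directly on the data, and has two parts. At each boundary point some velocity must point into the domain, and translating the data in time by $d$ must change them by $O(d)$ in the $L^1$ sense. The first part cannot be dropped \cite{AKRgap}. The role of the second is less clear, since on open domains measurability in time is enough.

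In this note we show that $O(d)$ can be replaced by $\kappa\,d\log(1/d)$ as long as $\kappa$ is smaller than the margin $\rho$ by which the velocities point inward, and that no constant larger than $\rho$ will do. Below this threshold, the ratio $\kappa/\rho$ gives the worst-case exponent at which the bound for the gap proposed in \cite{AKR} tends to zero. Our examples have three state variables, and we prove that this number is minimal: under a constraint on two variables, no regularity in time is needed.

The modulus $d\log(1/d)$ is familiar from another subject. Colombini, De Giorgi and Spagnolo \cite{CDS79} showed that it leads to a finite loss of derivatives for wave equations with time-dependent coefficients, and they built counterexamples from coefficients that resonate with the solution on a sequence of shrinking intervals. Their work suggested both the form of our estimate and the arrangement of scales in our example.

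\section{Problem statement}

Let $\Omega\subset\R^n$ be open, and fix $\initial\in\Omega$, $T>0$, and a nonempty compact set of controls $U$ in a Euclidean space. We take $\Omega$ to be the interior of $\cl$, which is no restriction for problems posed on $\cl$. The target $X$ is a relatively open subset of $\cl$; thus it may be an open subset of $\Omega$, or all of $\cl$ if the endpoint is free. The vector field $f$ and the Lagrangian $L$ are Borel functions on $[0,T]\times\R^n\times U$, continuous in $(x,u)$, and the terminal cost $g\colon\R^n\to\R$ is continuous. Norms are Euclidean, $B(x,r)$ is the open ball, and $\dist_H$ is the Hausdorff distance.

For a constraint set $Z$ and a target $Y\subseteq Z$, the classical problem is
\begin{equation}\label{min:orig}
\begin{aligned}
\Mc(Z,Y)=\inf_u\;&\int_0^TL(t,x(t),u(t))\,dt+g(x(T))\\
\text{s.t. }&u\colon[0,T]\to U\text{ measurable},\quad x'=f(t,x,u)\text{ a.e.},\\
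&x(0)=\initial,\quad x([0,T])\subset Z,\quad x(T)\in Y.
\end{aligned}
\end{equation}
We assume that $\Mc(\cl,X)$ is finite. The \emph{occupation measure relaxation} $\Mo(Z,Y)$ is the infimum of $\int L\,d\mu+\int g\,d\mu_\partial$ over finite positive measures $\mu$ on $[0,T]\times Z\times U$ and probability measures $\mu_\partial$ on $Y$, with finite first moments, such that
\[\int\Big(\frac{\partial\varphi}{\partial t}+\frac{\partial\varphi}{\partial x}\cdot f\Big)d\mu=\int\varphi(T,\cdot)\,d\mu_\partial-\varphi(0,\initial),\qquad\varphi\in C_c^\infty(\R\times\R^n).\]
The \emph{Young measure relaxation} $\My(Z,Y)$ is obtained from \eqref{min:orig} by replacing $u(t)$ with a probability measure on $U$, and $f$ and $L$ with their averages.

Let
\[F(t,x)=\{(f(t,x,u),L(t,x,u)):u\in U\}\subset\R^{n+1}.\]
The following hypotheses are in force throughout. They are those of \cite[Sec.~3]{AKR}, except that we require the bounds to be independent of time.
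\begin{enumerate}[label=FW\arabic*.,ref=FW\arabic*,leftmargin=*]
\item\label{FW1} (Growth) There is $\lambda>0$ with $\|v\|\leq\lambda(1+\|x\|)$ for all $v\in F(t,x)$.
\item\label{FW2} (Local Lipschitz continuity) For each $R>0$ there is $k_R>0$ with $\dist_H(F(t,x),F(t,y))\leq k_R\|x-y\|$ for all $t$ and all $x,y\in B(0,R)$.
\end{enumerate}
A \emph{relaxed trajectory} is an absolutely continuous curve $\tilde x=(x,x_{n+1})$ in $\R^n\times\R$ with $\tilde x(0)=(\initial,0)$ and $\tilde x'(t)\in\conv F(t,x(t))$ a.e. Dropping a tilde will always mean dropping the last coordinate, and we say that $\tilde x$ lies in $Z$ if $x$ does. By measurable selection \cite{AF90}, $\My(Z,Y)$ is the infimum of $x_{n+1}(T)+g(x(T))$ over the relaxed trajectories in $Z$ with $x(T)\in Y$.

\subsection{Previously known results}

Let $\Omega_\epsilon=\{x:B(x,\epsilon)\subset\Omega\}$ and
\[\Gamma(\epsilon)=\Mo(\Omega_\epsilon,\Omega_\epsilon)-\Mo(\cl,\cl).\]
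We will use the following facts, the first of which rests on the superposition principle \cite{B08}.

\begin{theorem}[{\cite[Lem.~1, Th.~4, Prop.~12]{AKR}}]\label{thm:known}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $Z$ is closed and $Y\subseteq Z$ is Borel, then $\Mo(Z,Y)=\My(Z,Y)\leq\Mc(Z,Y)$.
\item If $Y\subseteq\Omega$ is open, then $\Mc(\Omega,Y)=\My(\Omega,Y)$.
\item For every $\epsilon>0$, $\Mc(\cl,\cl)-\Mo(\cl,\cl)\leq\Gamma(\epsilon)$.
\end{enumerate}
\end{theorem}

The result that we want to improve has two further hypotheses.
\begin{enumerate}[label=H\arabic*.,ref=H\arabic*,leftmargin=*]
\item\label{H1} (Regularity in time) For some $K\geq0$, all $0<d<T$, and all Lipschitz curves $x$,
\[\int_0^{T-d}\dist_H(F(s,x(s)),F(s+d,x(s)))\,ds\leq Kd.\]
\item\label{H2} (Inward pointing condition) There are $\eta,\varepsilon,\delta>0$ and closed convex cones $\mathscr I(\xi)$, $\xi\in\partial\Omega$, such that each set $f(t,\xi,U)$ contains a vector of $\mathscr I(\xi)$ of norm at least $\eta$, and $x+[0,\varepsilon]B(v,\varepsilon)\subset\cl$ for all unit vectors $v\in\mathscr I(\xi)$ and all $x\in\cl\cap B(\xi,\delta)$.
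\end{enumerate}

\begin{theorem}[{\cite[Th.~8]{AKR}, from \cite[Th.~4.2]{FR00}}]\label{thm:AKR}
Under \ref{H1}--\ref{H2}, if $X$ is an open subset of $\Omega$ or $X=\cl$, then
\begin{equation}\label{eq:nogap}
\Mc(\cl,X)=\My(\cl,X)=\Mo(\cl,X).
\end{equation}
\end{theorem}

Regularity in time has mostly been studied for a related question, namely whether the distance from a trajectory to the feasible ones is bounded linearly by its violation of the constraint. On general closed sets, such estimates hold for data that are absolutely continuous from the left \cite{BFV12} or of bounded variation \cite{BV18} in time. They hold for measurable data under a stronger inward pointing condition \cite{FM13}. Counterexamples to linear estimates appear in \cite{BBV10,BFV12}, including one with continuous time dependence in \cite{BFV12}. The failure of a linear estimate does not by itself produce a gap.

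To compare the two hypotheses we make each of them quantitative. Define
\[D(s,d)=\sup_{x\in\R^n}\dist_H(F(s,x),F(s+d,x)),\qquad W(d)=\int_0^{T-d}D(s,d)\,ds,\]
\[\kappa_-=\liminf_{d\to0}\frac{W(d)}{d\log(1/d)},\qquad\kappa_+=\limsup_{d\to0}\frac{W(d)}{d\log(1/d)}.\]
We say that the system \emph{points inward with margin $\rho>0$} if for every $\xi\in\partial\Omega$ there are $r>0$ and a closed convex cone $C\subset\R^n$ such that:
\begin{enumerate}[label=I\arabic*.,ref=I\arabic*,leftmargin=*]
\item\label{I1} $x+c\in\cl$ whenever $x\in\cl\cap B(\xi,r)$ and $c\in C\cap B(0,r)$.
\item\label{I2} For almost every $t$ there is $v\in f(t,\xi,U)$ with $B(v,\rho)\subset C$.
\end{enumerate}
At a point $\xi\in\Omega$ these properties hold trivially, with $C=\R^n$ and $r$ small. The next lemma is proved in the appendix.

\begin{lemma}\label{lem:compare}
Hypothesis \ref{H1} is equivalent to $W(d)\leq Kd$ for $0<d<T$, so it implies $\kappa_+=0$. Hypothesis \ref{H2} implies that the system points inward with margin $\eta\varepsilon$.
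\end{lemma}

The condition $\kappa_+=0$ allows much rougher data than \ref{H1}.

\begin{example}
The function $w(t)=\sum_{i\geq1}2^{-i}\cos(2^it)$ is nowhere differentiable \cite{H16}, so it has bounded variation on no interval. By Parseval's identity,
\[\int_0^{2\pi}|w(t+d)-w(t)|^2dt\leq\pi\sum_{i\geq1}\min\{d^2,4^{1-i}\}=O(d^2\log(1/d)).\]
Hence, if $f$ and $L$ depend on time through $w(t)$ in a uniformly Lipschitz way, then $W(d)=O(d\sqrt{\log(1/d)})$ and $\kappa_+=0$.
\end{example}

\subsection{Contributions and outline}

For systems that point inward with margin $\rho$, we prove the following.
\begin{enumerate}
\item There is no gap if $\kappa_-<\rho$. If $\kappa_+<\rho$ and $g$ is locally Lipschitz, then $\Gamma(\epsilon)=O(\epsilon^\gamma)$ for all $\gamma<1-\kappa_+/\rho$; see Theorem \ref{thm:nogap} in Section \ref{sec:margin}.
\item There is no gap, whatever the values of $\kappa_\pm$, if the constraint involves at most two state variables; see Theorem \ref{thm:plane} in Section \ref{sec:plane}.
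\item In dimension three, neither the threshold $\rho$ nor the exponent $1-\kappa_+/\rho$ can be increased; see Theorem \ref{thm:example} in Section \ref{sec:lower}.
\end{enumerate}

\section{Interactions between the time regularity and the inward margin}
\label{sec:margin}

The usual way to move a trajectory into the interior, which goes back to Soner \cite{S86} and is used in \cite{FR00,BFV12}, is to apply an inward velocity for a short time and then to follow the given trajectory with a delay. When the data depend on time, the delay causes an error. Correcting the error takes more inward motion, and so more delay. In this section we make each correction only when it is needed, and we estimate the resulting growth of the delay.

\begin{theorem}[No gap below the threshold]\label{thm:nogap}
Assume that the system points inward with margin $\rho$. If $\kappa_-<\rho$, then \eqref{eq:nogap} holds. If $\kappa_+<\rho$ and $g$ is locally Lipschitz, then, as $\epsilon\to0$,
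\[\Gamma(\epsilon)=O(\epsilon^\gamma)\qquad\text{for every }\gamma<1-\kappa_+/\rho.\]
\end{theorem}

\begin{remark}
By Lemma \ref{lem:compare}, it follows that the bound $Kd$ in Theorem \ref{thm:AKR} can be replaced by $W(d)=o(d\log(1/d))$, with \ref{H2} unchanged.
\end{remark}

We first fix some tools, which will also serve in Section \ref{sec:plane}. By \ref{FW1}, all relaxed trajectories lie in one ball. On that ball, let $V>0$ bound the norms of the elements of $F$, and let $k$ be the constant in \ref{FW2}.

Given a bounded measurable function $\tilde w$ with values in $\R^{n+1}$, we say that $\tilde y$ \emph{tracks} $\tilde w$ if $\tilde y'(t)$ is almost everywhere the point of $\conv F(t,y(t))$ nearest to $\tilde w(t)$. This is a differential equation whose right-hand side is measurable in $t$, continuous in $y$, and of linear growth. By Carath\'eodory's theorem, a relaxed trajectory defined up to some time can always be continued by tracking $\tilde w$.

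For a point $\xi\in\cl$ in the above ball, choose a measurable $\tilde v_\xi(t)\in F(t,\xi)$ with $v_\xi(t)$ as in \ref{I2}. We say that $\tilde y$ \emph{pushes at $\xi$} when it tracks $\tilde v_\xi$. By \ref{FW2}, while it does so we have
\begin{equation}\label{eq:push}
B\big(y'(t),\,\rho-k\|y(t)-\xi\|\big)\subset C\qquad\text{a.e.}
\end{equation}
Since $C$ is a closed convex cone, such inclusions can be integrated: if $B(y',\rho_1)\subset C$ a.e.\ on $[t_0,t_1]$, then $B(y(t_1)-y(t_0),\rho_1(t_1-t_0))\subset C$.

Theorem \ref{thm:nogap} will follow from this estimate.

\begin{proposition}\label{prop:approx}
Assume that the system points inward with margin $\rho$. Let $\tilde x$ be a relaxed trajectory in $\cl$, let $0<\rho'<\rho$, and put
\[\sigma=\frac{\rho-\rho'}2,\qquad\Delta(d)=d\exp\Big(\frac{W(d)}{\rho'd}\Big).\]
There are $K_1,\Delta_0>0$ such that, whenever $0<d<T$ and $\Delta(d)\leq\Delta_0$, some relaxed trajectory $\tilde y$ satisfies
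\[y(t)\in\Omega_{\sigma d}\quad\text{and}\quad\|\tilde y(t)-\tilde x(t)\|\leq K_1\Delta(d),\qquad t\in[0,T].\]
\end{proposition}

The delay in the proof takes many values. The next lemma controls all of them with the single number $W(d)$, and with no loss in the constant.

\begin{lemma}\label{lem:delay}
If $j\colon[0,S]\to\{1,2,\dots\}$ is nondecreasing and $s+j(s)d\leq T$ for all $s$, then
\[\int_0^S\frac{D(s,j(s)d)}{j(s)}\,ds\leq W(d).\]
\end{lemma}

\begin{proof}
The triangle inequality gives $D(s,jd)\leq\sum_{0\leq i<j}D(s+id,d)$. Substituting $t=s+id$ in each term, we bound the integral by
\[\int_0^{T-d}D(t,d)\sum_{i\in A(t)}\frac1{j(t-id)}\,dt,\]
where $A(t)=\{i\geq0:t-id\in[0,S],\ i<j(t-id)\}$. If $A(t)$ is nonempty, let $i^*$ be its largest element. The sum has at most $i^*+1$ terms, and in each of them $j(t-id)\geq j(t-i^*d)\geq i^*+1$. So the sum is at most $1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:approx}]
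By compactness, there are times $0=s_0<\dots<s_N=T$ and points $\xi_1,\dots,\xi_N$ on the curve $x$, with radii $r_i$ and cones $C_i$ as in \ref{I1}--\ref{I2}, such that
\[kr_i\leq\sigma,\qquad x([s_{i-1},s_i])\subset B(\xi_i,r_i/2).\]
Fix an integer $Q\geq(V+2\rho)/\rho'$. None of these choices depends on $d$.

\emph{Construction.} Besides the time $t$, we keep a clock $s$ for the curve $\tilde x$ and a counter $j$, all starting at $0$. We write $\tilde c=\tilde y(t)-\tilde x(s)$. The construction has stages $i=1,2,\dots$, and stage $i$ uses two kinds of moves.
\begin{itemize}[leftmargin=*]
\item A \emph{push}: $j$ is increased by one, and then $\tilde y$ pushes at $\xi_i$ for a time $d$ while $s$ is frozen.
\item A \emph{run}: $s=t-jd$ advances with $t$, and $\tilde y$ tracks $\tilde x'(t-jd)$, so that $\|\tilde c'\|\leq D(s,jd)+k\|c\|$. The run ends as soon as $s=s_i$, or as soon as the integral of $D(s,jd)+k\|c\|$ over this run reaches $\rho'd$. In the latter case we call it \emph{complete}.
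\end{itemize}
Stage $1$ opens with one push. Each later stage opens with $Qj$ pushes, where $j$ is the value of the counter on entering the stage. After the opening pushes, we repeat a run followed by one push until $s=s_i$, and then pass to the next stage. The whole process stops when $t=T$. This happens after finitely many moves, since each push lasts a time $d$.

A push changes $\tilde c$ by at most $Vd$, a run changes it by at most $\rho'd$, and each run is preceded by a push. Therefore, at all times,
\begin{equation}\label{eq:offset}
\|\tilde c\|\leq(V+\rho)jd,\qquad0\leq t-s\leq jd.
\end{equation}

\emph{Size of the delay.} Let $J$ be the final value of the counter. We have $\log J\leq\sum_{j=1}^{J-1}1/j$, and we sort the terms according to the push that takes the counter from $j$ to $j+1$. The opening pushes of a stage contribute at most $Q$. Each stage has at most one incomplete run, and the push after it contributes at most $1$. Every other push follows a complete run with delay $jd$, for which \eqref{eq:offset} gives
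\[\frac{\rho'}j\leq\int_{\text{run}}\Big(\frac{D(s,jd)}{jd}+k(V+\rho)\Big)ds.\]
Summing and using Lemma \ref{lem:delay}, we obtain
\[\log J\leq N(Q+1)+\frac{k(V+\rho)T}{\rho'}+\frac{W(d)}{\rho'd}.\]
Thus $Jd$ is at most a constant times $\Delta(d)$. By \eqref{eq:offset}, $\|\tilde y(t)-\tilde x(t)\|\leq(2V+\rho)Jd$, which is the second assertion.

\emph{The state constraint.} Choose $\Delta_0$ so small that $\Delta(d)\leq\Delta_0$ implies $B(\initial,\sigma d)\subset\Omega$ and $(V+2\rho)Jd<\min_ir_i/2$. By \eqref{eq:offset}, throughout stage $i$ we then have $B(c,\sigma d)\subset B(0,r_i/2)$ and $B(y,\sigma d)\subset B(\xi_i,r_i)$. By \eqref{eq:push}, the velocities in the pushes of this stage satisfy $B(y',\rho'+\sigma)\subset C_i$.

Suppose that $B(y,\sigma d)\subset\cl$ on entering stage $i$, as is the case for $i=1$. During the opening pushes, this ball is translated by vectors of $C_i\cap B(0,r_i)$, so it stays in $\cl$ by \ref{I1}. At the end of these pushes,
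\begin{equation}\label{eq:invariant}
B(c,(\rho'+\sigma)d)\subset C_i.
\end{equation}
For $i=1$ this is clear. For $i>1$ it follows from \eqref{eq:offset}, because $\rho'Qjd-(V+\rho)jd\geq\rho d$. A run moves $c$ by at most $\rho'd$, and the next push adds a vector of $C_i$ at each instant and restores \eqref{eq:invariant} when it ends. Hence $B(c,\sigma d)\subset C_i$ for the rest of the stage, and \ref{I1} gives $B(y,\sigma d)=x(s)+B(c,\sigma d)\subset\cl$. By induction, this inclusion holds at all times. The ball is open, so it is contained in $\Omega$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nogap}]
Let $\kappa_-<\kappa<\rho'<\rho$. Along a sequence $d\to0$ we have $\Delta(d)\leq d^{1-\kappa/\rho'}\to0$. By Proposition \ref{prop:approx}, every relaxed trajectory in $\cl$ is a uniform limit of relaxed trajectories in $\Omega$. Since $X$ is relatively open and $g$ is continuous, this and Theorem \ref{thm:known} give
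\begin{equation}\label{eq:chain}
\Mc(\cl,X)\leq\Mc(\Omega,X\cap\Omega)=\My(\Omega,X\cap\Omega)\leq\My(\cl,X)\leq\Mc(\cl,X),
\end{equation}
and \eqref{eq:nogap} follows.

For the second claim, choose $\kappa_+<\kappa<\rho'<\rho$ with $1-\kappa/\rho'\geq\gamma$. The relaxed trajectories in $\cl$ form a nonempty compact set in the uniform norm, so some $\tilde x$ attains $\My(\cl,\cl)$. For small $\epsilon$, Proposition \ref{prop:approx} with $d=\epsilon/\sigma$ gives a relaxed trajectory in $\Omega_\epsilon$ whose cost exceeds that of $\tilde x$ by $O(\epsilon^\gamma)$. We conclude by Theorem \ref{thm:known}(i).
\end{proof}

\section{Constraints on two variables}
\label{sec:plane}

A planar domain as above is locally the region over a graph. A point is then feasible as soon as it lies above some point that the given trajectory has already visited. We use this to approximate the trajectory without any delay, so that the data never have to be compared at two different times.

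\begin{theorem}[No gap for measurable time dependence]\label{thm:plane}
Assume that $n=1$, or that $\Omega=\Omega'\times\R^{n-2}$ with $\Omega'\subset\R^2$. If the system points inward with some margin $\rho>0$, in particular if \ref{H2} holds, then \eqref{eq:nogap} holds.
\end{theorem}

\begin{proof}
The case $n=1$ reduces to $n=2$ by adding a dummy variable. Let $\tilde x$ be a relaxed trajectory in $\cl$. An \emph{approximation up to time $t_0$} is a relaxed trajectory $\tilde y$ in $\Omega$ defined up to that time. Its \emph{error} is $\sup\|\tilde y-\tilde x\|$, and we now write $\tilde c(t)=\tilde y(t)-\tilde x(t)$. Call $t_0$ \emph{approximable} if there are approximations up to $t_0$ with arbitrarily small error. As in \eqref{eq:chain}, it suffices to prove that $T$ is approximable.

Let $t^*$ be the supremum of the approximable times. It is positive because $\initial\in\Omega$. Let $\xi=x(t^*)$. If $\xi\in\Omega$, we take approximations up to a time slightly before $t^*$ and continue them by tracking $\tilde x'$. Then $\|\tilde c'\|\leq k\|c\|$, and Gronwall's lemma shows that all times in $[0,T]$ near $t^*$ are approximable. Hence $t^*=T$ and we are done. So assume $\xi\in\partial\Omega$.

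Let $C$ be the cone at $\xi$, and let $\pi$ be the projection onto the first two coordinates. Splitting a vector of $C$ into many equal parts, we see that \ref{I1} holds with $r/2$ for the larger cone $\overline{\pi(C)}\times\R^{n-2}$. We replace $C$ by this cone. It has nonempty interior, and it is not $\R^n$ because $\xi\notin\Omega$. After a translation and a rotation of the plane, we have
\[\xi=0,\qquad C=\{x:x_2\geq\Lambda|x_1|\}\quad\text{for some }\Lambda\geq0.\]
Near $0$, the set $\cl$ contains $C$, misses the interior of $-C$, and is stable under adding small vectors of $C$. Hence there is a $\Lambda$-Lipschitz function $h$, with $h(0)=0$, such that near $0$
\[\cl=\{x_2\geq h(x_1)\},\qquad\Omega=\{x_2>h(x_1)\}.\]
Put $\phi_m(x)=x_2-mx_1$ and $\zeta=\rho/(8V)$. By \eqref{eq:push}, a trajectory that is near $0$ and pushes at $0$ satisfies
\begin{equation}\label{eq:pushplane}
\phi_m(y')\geq\rho/2\qquad\text{for all }|m|\leq\Lambda.
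\end{equation}
We translate time so that $t^*=0$. All times and errors below are taken small enough for these local descriptions to apply.

For small $\sigma>0$, take an approximation up to $-\sigma$ with error at most $\sigma^2$, and let it push at $0$ during $[-\sigma,0]$. It stays in $\Omega$, its error is $O(\sigma)$, and by \eqref{eq:pushplane} and $x(0)=0$,
\begin{equation}\label{eq:start}
\phi_m(c(0))\geq\phi_m(x(-\sigma))+\tfrac38\rho\sigma\qquad\text{for all }|m|\leq\Lambda.
\end{equation}
In particular, $0$ is approximable, and we are done if it is the final time. Suppose that it is not. No positive time is approximable, and we will derive a contradiction.

\emph{Step 1: the offset cannot be well inside $C$.} We claim that, for each $\theta>0$, no approximation up to a sufficiently small time $t_0\geq0$, with sufficiently small error, satisfies
\begin{equation}\label{eq:inside}
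c_2(t_0)-\Lambda|c_1(t_0)|\geq\theta\|c(t_0)\|>0.
\end{equation}
Otherwise, fix a small $t_1>0$ with $(1+\Lambda)(e^{kt_1}-1)<\theta$, and continue such approximations up to $t_1$ by tracking $\tilde x'$. Then $\|c(t)-c(t_0)\|\leq(e^{kt_1}-1)\|c(t_0)\|$, so $c(t)$ stays in the interior of $C$ and $y(t)\in\Omega$. The error grows by a factor of at most $e^{kt_1}$. This would make $t_1$ approximable.

Call a slope $m\in[-\Lambda,\Lambda]$ \emph{good} if:
\begin{enumerate}[label=G\arabic*.,ref=G\arabic*,leftmargin=*]
\item\label{G1} $h(a)\leq ma$ for all small $a\geq0$.
\item\label{G2} For some $\theta>0$, there are approximations up to times $t_0\geq0$, with both $t_0$ and the error arbitrarily small, such that $c_1(t_0)>0$ and
\[\phi_m(y(t_0)-x(s))\geq\theta\|c(t_0)\|\qquad\text{for }0\leq s\leq t_0.\]
\end{enumerate}
Taking $s=t_0$, we see from Step 1 that $\Lambda$ is not good. The next two steps contradict this.

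\emph{Step 2: a good slope exists, after a reflection if necessary.} If $x_1(-\sigma)=0$ for arbitrarily small $\sigma>0$, then $x_2(-\sigma)\geq0$ for these $\sigma$, and \eqref{eq:start} with $m=\pm\Lambda$ contradicts Step 1. Reflecting the first coordinate if necessary, we may therefore assume that $x_1(-\sigma)>0$ for all small $\sigma>0$. Let
\[m^*=\limsup_{a\downarrow0}h(a)/a,\qquad m=\min\{m^*+\zeta,\Lambda\}.\]
Then \ref{G1} holds. By the intermediate value theorem, there are arbitrarily small $\sigma$ for which $a=x_1(-\sigma)\in(0,V\sigma]$ satisfies $h(a)\geq(m^*-\zeta)a$. For these $\sigma$ we have $\phi_m(x(-\sigma))\geq-2\zeta V\sigma=-\rho\sigma/4$ and $\phi_{-\Lambda}(x(-\sigma))\geq0$. By \eqref{eq:start},
\[\phi_m(c(0))\geq\rho\sigma/8,\qquad\phi_{-\Lambda}(c(0))\geq\rho\sigma/8,\qquad\|c(0)\|=O(\sigma).\]
If $c_1(0)\leq0$, the second inequality has the form \eqref{eq:inside}, which is excluded for small $\sigma$. So $c_1(0)>0$, and the first inequality gives \ref{G2} with $t_0=0$.

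\emph{Step 3: if $m$ is good, then so is $m'=\min\{m+\zeta,\Lambda\}$.} Only \ref{G2} needs proof. Let $\theta$ be the constant for $m$, and let
\[P=\{t>0:\phi_m(x'(t))\leq\rho/4\}.\]
Fix a small $t_1>0$, and take an approximation as in \ref{G2} with $t_0<t_1$ and error at most $t_1$. Continue it up to $t_1$ by tracking the function equal to $\tilde v_\xi$ on $P$ and to $\tilde x'$ off $P$. Write $\delta_0=\|c(t_0)\|>0$, and let $p(t)$ be the measure of $P\cap[t_0,t]$. We have $\|\tilde c'\|\leq2Vp'+k\|c\|$. If $e^{kt_1}\leq2$, it follows that
\begin{equation}\label{eq:cbound}
\|c(t)\|\leq2\delta_0+4Vp(t),\qquad\|\tilde c(t)\|\leq(2+4V)t_1.
\end{equation}
Put $e(t)=(1+\Lambda)k\int_{t_0}^t\|c\|$. By \eqref{eq:cbound}, $e(t)\leq\frac\theta2\delta_0+\frac\rho{16}p(t)$ if $t_1$ is small enough.

Let $\phi$ be either $\phi_m$ or $\phi_{m'}$, so that $|\phi(x')-\phi_m(x')|\leq\rho/8$. On $P$ we have $\phi(y')\geq\rho/2$ and $\phi(x')\leq3\rho/8$. Off $P$ we have $\phi(c')\geq-e'$ and $\phi(x')\geq0$. Hence both $\phi(c')$ and $\phi(y')$ are at least $\frac\rho8p'-e'$ almost everywhere. Now
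\[y(t)-x(s)=\begin{cases}y(t_0)-x(s)+\int_{t_0}^ty',&0\leq s\leq t_0,\\[2pt] y(t_0)-x(t_0)+\int_{t_0}^sc'+\int_s^ty',&t_0\leq s\leq t.\end{cases}\]
Therefore, for $t\in[t_0,t_1]$ and $s\in[0,t]$,
\begin{equation}\label{eq:history}
\phi(y(t)-x(s))\geq\phi\big(y(t_0)-x(\min\{s,t_0\})\big)-\tfrac\theta2\delta_0+\tfrac\rho{16}p(t).
\end{equation}
Taking $\phi=\phi_m$, and using \ref{G2} and \eqref{eq:cbound}, we get
\begin{equation}\label{eq:above}
\phi_m(y(t)-x(s))\geq\tfrac\theta2\delta_0+\tfrac\rho{16}p(t)\geq\theta'\|c(t)\|,\qquad\theta'=\min\Big\{\frac\theta4,\frac\rho{64V}\Big\},
\end{equation}
where the middle term is positive.

This implies that $y(t)\in\Omega$ whenever $c_1(t)\geq0$. Indeed, if $y_1(t)\geq0$, then \eqref{eq:above} with $s=0$ and \ref{G1} give $y_2(t)>my_1(t)\geq h(y_1(t))$. If instead $x_1(t)\leq y_1(t)<0$, there is $s\in[0,t]$ with $x_1(s)=y_1(t)$, and \eqref{eq:above} gives $y_2(t)>x_2(s)\geq h(y_1(t))$.

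If $c_1$ had a first zero in $[t_0,t_1]$, then $\tilde y$ would be an approximation up to that time, and \eqref{eq:above} with $s=t$ would give \eqref{eq:inside} there, with the constant $\theta'$. By \eqref{eq:cbound}, Step 1 excludes this for small $t_1$. So $c_1>0$ on $[t_0,t_1]$, and $\tilde y$ is an approximation up to $t_1$.

Let $p_1$ be the measure of $P\cap[0,t_1]$. If $p_1=0$, the continuation at most doubles the error, and $t_1$ would be approximable. So $p_1>0$. Keep $t_1$ fixed, and let $t_0$ and the initial error tend to zero. Then $p(t_1)\to p_1$, and the first two terms on the right of \eqref{eq:history} tend to zero uniformly in $s$. Eventually,
\[\phi_{m'}(y(t_1)-x(s))\geq\rho p_1/32\quad\text{for }0\leq s\leq t_1,\qquad\|c(t_1)\|\leq5Vp_1.\]
The error is at most $(2+4V)t_1$, and $t_1$ was arbitrarily small. This is \ref{G2} for $m'$, with the constant $\rho/(160V)$.

Starting from Step 2 and applying Step 3 finitely many times, we find that $\Lambda$ is good, which is the desired contradiction.
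\end{proof}

\section{Lower bounds for the gaps}
\label{sec:lower}

In this section we show that, with three state variables, the growth of the delay found in Section \ref{sec:margin} can be forced on every trajectory.

\begin{theorem}[Sharpness]\label{thm:example}
Let $\rho,\kappa>0$, and let $\gamma\geq0$ satisfy $\gamma>1-\kappa/\rho$. There is a problem in $\R^3$, with $X=\cl$, that satisfies \ref{FW1}--\ref{FW2} and \ref{H2}, points inward with margin $\rho$, has $\kappa_+<\kappa$, and is such that:
\begin{enumerate}[label=(\roman*)]
\item $\liminf_{\epsilon\to0}\epsilon^{-\gamma}\,\Gamma(\epsilon)>0$.
\item If $\kappa>\rho$, then $\Mc(\cl,\cl)>\My(\cl,\cl)=\Mo(\cl,\cl)$.
\end{enumerate}
In this problem, $\cl$ is the epigraph of a Lipschitz function, $U$ is a triangle, $L$ is a quadratic form in $u$, and $g$ is affine. The field $f$ is independent of $x$, affine in $u$, and H\"older continuous in $t$.
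\end{theorem}

As in \cite{AKRgap}, we use the shape of the domain to prescribe the turns of all nearby trajectories. Here the boundary contains a groove, which is first straight and then zigzags with steps of increasing length. An ordinary control can avoid the running cost on the straight part only by rising a little, and rising makes it late. A trajectory that is late loses height at each turn, in proportion to its delay, and must accept a further delay to recover that height.

\paragraph{Parameters.}
Choose $\beta\in(0,1]$ and $m\geq2$ such that
\[\beta\rho<\kappa,\qquad m\chi\leq\gamma,\qquad\text{where }\chi=\frac{1-\beta}{m-\beta}\in[0,\tfrac12].\]
If $\kappa>\rho$, we take $\beta=1$, so that $\chi=0$. Otherwise, we take $\beta<\kappa/\rho$ with $1-\beta<\gamma$, and then $m$ large. Next choose $\eta>\rho$ and $A>1$ with $\eta A\beta<\kappa$, then $q>0$ with $1+2q<A$, and then $\theta\in(0,1)$ so small that
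\begin{equation}\label{eq:theta}
A\Big(\frac q{1+2q}-5\theta\Big)\geq(1+\theta)q.
\end{equation}
Put $\eta_1=(1+\theta)\eta$, and fix an integer $j_0\geq\max\{2,A/\theta\}$. For $j\geq j_0$ let
\[t_j=\frac1j,\quad I_j=[t_{j+1},t_j],\quad\ell_j=|I_j|=\frac1{j(j+1)},\quad\alpha_j=\frac{\eta A\beta}j,\quad w_j=\theta\ell_j^m.\]
Note that $\ell_j/\ell_{j+1}=1+2/j\leq2$ and $\alpha_j\leq\theta\eta$. Define
\[\psi(t)=(-1)^j\alpha_j\min\Big\{1,\frac{\dist(t,\partial I_j)}{w_j}\Big\}\quad\text{for }t\in I_j,\]
and $\psi=0$ elsewhere. Let $\Psi(t)=\int_{-\infty}^t|\psi|$. Let $G$ be the Lipschitz function with $G(0)=0$, with $G'=(-1)^j$ inside $I_j$, and with $G'=0$ outside $[0,t_{j_0}]$.

\paragraph{The problem.}
We work on the time interval $[-2,t_{j_0}]$, which a translation turns into $[0,T]$. We write the state as $x=(Ra,Rb,z)$, with a large constant $R$ to be chosen below. The controls and dynamics are
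\[U=\{(u_1,u_2):|u_2|\leq u_1\leq1\},\qquad a'=u_1,\quad b'=u_2,\quad z'=\eta(1-u_1)+\psi(t)u_2.\]
The domain is $\Omega=\{z>h(a,b)\}$, where
\[h(a,b)=\frac{\eta_1}\theta\,|b-G(a)|+\Psi(a)+\min\{0,a+1\}.\]
The initial point is $(a,b,z)=(-2,0,0)$, which is in $\Omega$. The costs are
\[L=u_1^2-u_2^2\geq0,\qquad g=t_{j_0}-a.\]

Since $f$ is affine in $u$ and $U$ is convex, the state of any relaxed trajectory solves the above equations for some measurable $u$ with values in $U$. Its \emph{delay}
\[\tau(t)=t-a(t)=\int_{-2}^t(1-u_1)\]
is nonnegative and nondecreasing, and its terminal cost is $\tau(t_{j_0})$. Theorem \ref{thm:example} will follow from the next lemma.

\begin{lemma}\label{lem:amplify}
There is $K_2\in(0,1)$ such that, for all $\delta\in(0,\ell_{j_0}]$, every relaxed trajectory in $\cl$ with $\tau(0)\geq\delta$ satisfies $\tau(t_{j_0})\geq K_2\delta^{m\chi}$.
\end{lemma}

\begin{proof}
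We may assume that $\tau(t_{j_0})\leq1$, so that $a(t)\geq-1$ for $t\geq0$. Let
\[E(t)=\int_{-2}^t(|\psi|-\psi u_2).\]
This function is nonnegative and nondecreasing, and $z=\eta\tau+\Psi(t)-E$. For $t\geq0$, the state constraint thus gives
\[\frac{\eta_1}\theta|b-G(a)|+E\leq\eta\tau+\Psi(t)-\Psi(a)\leq\eta_1\tau,\]
and in particular
\begin{equation}\label{eq:groove}
|b-G(a)|\leq\theta\tau,\qquad E\leq\eta_1\tau.
\end{equation}
Write $\tau_j=\tau(t_j)$ and $E_j=E(t_j)$. Smaller indices correspond to later times.

\emph{The loss at one turn.} We claim that
\begin{equation}\label{eq:turn}
E_j-E_{j+1}\geq2\alpha_j(\tau_{j+1}-\theta\tau_j-2w_j)\qquad\text{if }\tau_j\leq\ell_{j+1}.
\end{equation}
Under this assumption, $a(t_{j+1})\in I_{j+1}$ and $a(t_j)\geq t_{j+1}$. So there is $t'\in I_j$ with $a(t')=t_{j+1}$. Between the times $t_{j+1}$ and $t'$, the coordinate $a$ advances by $\tau_{j+1}$ inside $I_{j+1}$. Hence $t'-t_{j+1}\geq\tau_{j+1}$, and $G(a)$ changes by $(-1)^{j+1}\tau_{j+1}$. By \eqref{eq:groove}, the change in $b$ differs from this by at most $2\theta\tau_j$. Therefore
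\[\int_{t_{j+1}}^{t'}\big(1-(-1)^ju_2\big)\,dt\geq2\tau_{j+1}-2\theta\tau_j.\]
The integrand takes values in $[0,2]$, and on $I_j$ its product with $|\psi|$ is $E'$. Since $|\psi|=\alpha_j$ outside a subset of $I_j$ of measure $2w_j$, this proves \eqref{eq:turn}.

\emph{A barrier for the delay.} Let $p_j=\delta^{1-\beta}\ell_j^\beta$. Then $p_j/p_{j+1}\leq1+2\beta/j$, so
\begin{equation}\label{eq:pj}
p_j\leq2p_{j+1},\qquad2\alpha_jp_{j+1}\geq\eta A(p_j-p_{j+1}).
\end{equation}
Let $j_2$ be the largest index with $\ell_{j_2}\geq\delta$, and let $j_1\geq j_0$ be the smallest index with $\ell_{j_1}\leq\delta^\chi$. Since $\delta\leq\ell_{j_0}\leq1/6$ and $\chi\leq1/2$, we have $\ell_{j_2}<2\delta\leq\delta^\chi$, so $j_1\leq j_2$. Either $j_1=j_0$ or $\ell_{j_1}>\delta^\chi/2$, and in both cases $\ell_{j_1}\geq\ell_{j_0}\delta^\chi$. For $j_1\leq j\leq j_2$ we have $\delta\leq\ell_j\leq\delta^\chi$, and hence
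\begin{equation}\label{eq:window}
\ell_j^m\leq p_j\leq\ell_j.
\end{equation}
In particular, $\tau_{j_2}\geq\delta\geq p_{j_2}/2$. Let $i$ be the smallest index in $[j_1,j_2]$ with $\tau_i\geq p_i/2$. We prove by downward induction that
\begin{equation}\label{eq:induction}
E_j\geq\eta_1q(p_j-p_i)\quad\text{and}\quad\tau_j\geq\frac q{1+2q}\,p_j,\qquad j_1\leq j\leq i.
\end{equation}
The first inequality implies the second. Indeed, it gives $\tau_j\geq q(p_j-p_i)$ by \eqref{eq:groove}, and we add to this $2q\tau_j\geq2q\tau_i\geq qp_i$.

The first inequality is trivial for $j=i$. Let $j_1\leq j<i$, and assume \eqref{eq:induction} for $j+1$. By the choice of $i$ and \eqref{eq:window}, $\tau_j<p_j/2\leq\ell_{j+1}$, so \eqref{eq:turn} applies. Moreover, $\theta\tau_j+2w_j\leq\frac52\theta p_j\leq5\theta p_{j+1}$. Using \eqref{eq:pj} and \eqref{eq:theta}, we get
\[E_j-E_{j+1}\geq2\alpha_jp_{j+1}\Big(\frac q{1+2q}-5\theta\Big)\geq\eta_1q(p_j-p_{j+1}),\]
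which completes the induction. Finally, by \eqref{eq:induction} and \eqref{eq:window},
\[\tau(t_{j_0})\geq\tau_{j_1}\geq\frac q{1+2q}\,\ell_{j_1}^m\geq\frac{q\,\ell_{j_0}^m}{1+2q}\,\delta^{m\chi}.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:example}]
We first check the hypotheses. The sets $F$ are uniformly bounded and independent of $x$, so \ref{FW1}--\ref{FW2} hold. Let $\Lambda$ be a Lipschitz constant of $h$ in the variables $(a,b)$; it does not depend on $R$. Then \ref{I1} holds everywhere with the cone $C=\{x_3\geq(\Lambda/R)\|(x_1,x_2)\|\}$. The control $u=0$ is admissible and gives the velocity $(0,0,\eta)$, which is the center of a ball in $C$ of radius $\eta(1+\Lambda^2/R^2)^{-1/2}$. Since $\eta>\rho$, we can choose $R$ so that this radius is at least $\rho$. This gives \ref{I2}, and also \ref{H2} with $\mathscr I$ equal to the upward vertical ray.

For $s,t\in I_j$ we have $|\psi(t)-\psi(s)|\leq\alpha_j(|t-s|/w_j)^{1/(2m)}$, and the numbers $\alpha_jw_j^{-1/(2m)}$ are bounded. As $\psi$ vanishes at the ends of each $I_j$, it is H\"older continuous on $\R$. Next, $D(s,d)\leq|\psi(s+d)-\psi(s)|$. The function $\psi\mathbf 1_{I_j}$ has total variation $2\alpha_j$ and $L^1$ norm at most $\alpha_j\ell_j$, so
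\begin{align*}
W(d)\leq\sum_{j\geq j_0}2\alpha_j\min\{d,\ell_j\}&\leq2\eta A\beta\Big(\sum_{j\leq d^{-1/2}}\frac dj+\sum_{j>d^{-1/2}}\frac1{j^3}\Big)\\
&=\eta A\beta\,d\log(1/d)+O(d).
\end{align*}
Hence $\kappa_+\leq\eta A\beta<\kappa$.

Consider the Young measure that gives mass $\frac12$ to each of the controls $(1,\pm1)$ on $[-2,0]$, and is concentrated at $(1,(-1)^j)$ on $I_j$. Its trajectory is $(a,b,z)=(t,G(t),\Psi(t))$, which lies in $\cl$ and has cost $0$. All costs are nonnegative, so
\[\Mo(\cl,\cl)=\My(\cl,\cl)=0.\]

To prove (i), take a relaxed trajectory in $\Omega_\epsilon$. At time $0$ it satisfies $\eta\tau(0)=z\geq h(a,b)+\epsilon$, and $h(a,b)\geq0$ unless $\tau(0)>1$. So $\tau(0)\geq\epsilon/\eta$ for small $\epsilon$. By Lemma \ref{lem:amplify} and Theorem \ref{thm:known}(i), $\Gamma(\epsilon)\geq K_2(\epsilon/\eta)^{m\chi}$. Since $m\chi\leq\gamma$, this gives (i).

To prove (ii), recall that $\chi=0$ when $\kappa>\rho$. Take an ordinary control whose trajectory lies in $\cl$. If $\tau(0)>0$, its cost is at least $K_2$ by Lemma \ref{lem:amplify}. If $\tau(0)=0$, then $a=t$ and $z=0$ on $[-1,0]$, and the constraint forces $b=0$ there. So $u=(1,0)$ almost everywhere on $[-1,0]$, and the cost is at least $1$. Hence $\Mc(\cl,\cl)\geq K_2>0$.
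\end{proof}

\begin{remark}[Finite control sets]
The gap in (ii) persists if $U$ is replaced by its three vertices and $L$ by $0$. The optimal Young measure uses only vertices, and the case $\tau(0)=0$ becomes impossible for ordinary controls.
\end{remark}

\section{Conclusion and open questions}

Under \ref{FW1}--\ref{FW2}, the hypothesis on the time dependence in Theorem \ref{thm:AKR} can be removed for constraints on two variables. In general it can be weakened by a logarithmic factor, with the inward margin as the critical constant. We have not settled the borderline case $\kappa_\pm=\rho$, nor whether the exponent $1-\kappa/\rho$ itself is valid when $W(d)\leq\kappa\,d\log(1/d)$. Also, as $\kappa$ decreases to $\rho$, our examples need speeds that are large compared with $\rho$. It would be interesting to know the critical constant when a bound on the speed is prescribed as well.

\appendix
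\section{Comparison of the hypotheses}

\begin{proof}[Proof of Lemma \ref{lem:compare}]
Clearly $W(d)\leq Kd$ implies \ref{H1}. Conversely, let $(\xi_i)$ be a dense sequence in $\R^n$, and let $D_N(s)=\max_{i\leq N}\dist_H(F(s,\xi_i),F(s+d,\xi_i))$. By \ref{FW2}, $D_N$ increases to $D(\cdot,d)$, which is therefore measurable. The maximum defining $D_N$ is attained along a simple function of $s$, and this function is an almost everywhere limit of Lipschitz curves. By \ref{H1} and Fatou's lemma, $\int D_N\leq Kd$. Letting $N\to\infty$ gives $W(d)\leq Kd$.

Now assume \ref{H2}, and fix $\xi\in\partial\Omega$. Let $C$ be the closed convex cone generated by the balls $B(v,\varepsilon)$, where $v$ ranges over the unit vectors of $\mathscr I(\xi)$. Then \ref{I2} holds with $\rho=\eta\varepsilon$. We check \ref{I1} with $r=\delta/3$. Since $\cl$ is closed, it suffices to consider $c=c^1+\dots+c^l$, where each $c^i$ is a positive multiple of a vector in one of these balls. Starting at $x$, take the steps $c^1/N,\dots,c^l/N$, and repeat this $N$ times. For large $N$ the path stays close to the segment $[x,x+c]$, hence in $B(\xi,\delta)$, and by \ref{H2} each step keeps it in $\cl$. So $x+c\in\cl$.
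\end{proof}

\end{document}
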